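# Consistent Approximation of Optimal Search for Teams of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how accurately the trajectories of $n$ searchers can be optimized against a non-evading moving target when $n$ is large. The horizon and vehicle model are fixed, with bounded Lipschitz dynamics. Detection rates are smooth, decay with distance and add over searchers, and the target has bounded speed. The probability of non-detection can be exponentially small in $n$, so we measure error relative to it. We prove that a convex relaxation is tight up to a constant factor independent of $n$ and of the prior. A relaxation with a bounded number of integer variables per unit of launch area is tight up to a factor $1+\varepsilon$. For priors given by a finite list of target trajectories, we obtain a polynomial-time constant-factor algorithm. If the searchers start in a bounded region, or with bounded density, we obtain a $(1+\varepsilon)$-approximation whose running time is a fixed polynomial in the input length times a doubly exponential function of $1/\varepsilon$. Without these restrictions, some fixed accuracy is NP-hard to attain, already for planar searchers with simple motion and a sufficiently large fixed bound on the target speed.

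## I. INTRODUCTION

We consider a team of searchers, each governed by an ordinary differential equation, looking for a target whose trajectory depends on a random parameter. The goal is to minimize the probability that the target escapes detection. Phelps, Gong, Royset and Kaminer [1] replace the prior by $M$ quadrature nodes. They show that accumulation points of global minimizers of the resulting problems are optimal and satisfy a minimum principle. Extensions appear in [2]–[4], and sampling rates for related problems in [5], [6].

These results do not provide a way to find global minimizers. Dynamic programming is exponential in the number $n$ of searchers. Discrete versions of the problem are NP-hard [7] and are solved by branch-and-bound or cutting planes [8]–[10]. Submodularity gives a constant fraction of the optimal probability of detection [11]. That guarantee says little about a strong team, for which the quantity of interest is a small probability of failure.

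A classical source of lower bounds is the relaxation in which a searcher may divide its effort among trajectories [8]. The Shapley–Folkman lemma [12], [13] bounds the ratio of the true optimum to the relaxed one by $e^{O(M)}$, and independent sampling bounds it by $e^{O(n)}$. When each sensor has strength $1/n$, the closest estimates we know, those of Bonnans et al. [14], give a gap of order $\min\{n,M\}/n^2$.

In this paper we remove both $n$ and $M$ from the error and classify the approximability of the problem. Under the assumptions of Section II, we prove the following.

1. Every divided-effort plan can be rounded to a true plan while changing the expected number of detections of *every* possible target by at most a constant (Theorem 1). For sensors of strength $1/n$ the gap is $O(n^{-2})$, and this order is sharp (Corollary 2, Remark 3).
2. Adding a number of integer constraints that depends only on $\varepsilon$ and the launch area reduces the rounding error to $O(\varepsilon)$ (Theorem 2). This is the main step.
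3. For finite priors, a constant factor is attainable in polynomial time. So is $1+\varepsilon$, for each fixed $\varepsilon$, if either the launch area or the launch density is bounded (Theorem 3, Corollary 1).
4. If both are unbounded, there are models for which no such approximation scheme exists unless P = NP (Theorem 4).

Our rounding uses the linear-dependence method of Beck and Fiala [15] and Bárány and Grinberg [16]. Related discrepancy bounds for static sums of kernels are given in [17]. Relaxations with few integer variables are familiar in scheduling [18], where similar jobs can be treated as equal at a small cost. Here that would add $n$ errors to an exponent. We show that it suffices to identify similar searchers for only a bounded number of them, a number that does not depend on how similar they are required to be.

Section II formulates the problem. Section III constructs the relaxations and the algorithms, Section IV treats the dual bound, and Section V proves the lower bounds for searchers with simple motion.

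## II. PROBLEM FORMULATION

Searcher $i$ has state $x_i=(p_i,\vartheta_i)\in\mathbb R^d\times\mathbb R^{n_x-d}$, where $p_i$ is its position. The vector $\vartheta_i$ may contain a heading, as well as constant components such as speed, turning radius or sensor parameters. The team therefore need not be homogeneous. The target follows $y(t,\alpha)$, where $\alpha$ has an arbitrary probability distribution $P$ on a measurable space $A$.

**Problem B.** Find measurable controls $u_i:[0,1]\to U$, $i=1,\dots,n$, that minimize

$$J(u)=\int_A\exp\Big(-\sum_{i=1}^n\int_0^1 r(x_i(t),y(t,\alpha))\,dt\Big)\,dP(\alpha)\tag{1}$$

subject to $\dot x_i=f(x_i,u_i)$ and $x_i(0)=x_0^i$.

This is the problem of [1] with the exponential detection law and additive detection rates that do not depend on the control. We call $u=(u_1,\dots,u_n)$ a *plan* and write $J^*$ for the infimum of $J$.

**Assumption 1.** *The set $U$ is compact, and $f$ is bounded and Lipschitz on $\mathbb R^{n_x}\times U$. The initial values $\vartheta_i(0)$ lie in a fixed box $\Theta$.*

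No convexity or controllability is required, and the initial positions are arbitrary. Dubins vehicles are included.

**Assumption 2.** *The function $r\ge0$ is $C^\infty$. It and each of its partial derivatives is bounded by a constant times $(1+|p-y|)^{-d-1}$, uniformly for $\vartheta$ in bounded sets.*

This holds for the Poisson scan model in [1], and for every smooth translation-invariant sensor of finite range.

**Assumption 3.** *The function $y$ is measurable in $\alpha$. Each $y(\cdot,\alpha)$ belongs to the set $\mathcal Y$ of $V$-Lipschitz curves $[0,1]\to\mathbb R^d$.*

Assumptions 1–3 are in force throughout. Constants denoted by $C$ may change from line to line. They depend only on $f,U,\Theta,r,V$ and the dimensions, and never on $n$, $P$, $\varepsilon$ or the initial positions.

If $x$ is the trajectory with initial state $x_0$ and control $u$, its *profile* is the function on $\mathcal Y$ given by

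$$z(x_0,u)(y)=\int_0^1 r(x(t),y(t))\,dt .$$

We write $z_i(u)=z(x_0^i,u)$. For a plan, $Z_u=\sum_i z_i(u_i)$ is the expected number of detections as a function of the target's trajectory.

Partition $\mathbb R^d$ into unit cubes $Q=c_Q+[0,1)^d$ with $c_Q\in\mathbb Z^d$. A cube is *occupied* if a searcher starts in it. For functions $g$ on $\mathcal Y$, set

$$w_Q(y)=(1+|y(0)-c_Q|)^{-d-1},\qquad \|g\|_Q=\sup_{y\in\mathcal Y}\frac{|g(y)|}{w_Q(y)} .$$

Since $\sum_Q w_Q(y)\le C$, any finite family of functions $g_Q$ satisfies

$$\Big\|\sum_Q g_Q\Big\|_\infty\le C\max_Q\|g_Q\|_Q .\tag{2}$$

Searchers and targets stay within a bounded distance of their starting points. Hence, for two searcher trajectories $x,x'$ that start in $Q$,

$$\|z(x_0,u)\|_Q\le C,\qquad \|z(x_0,u)-z(x_0',u')\|_Q\le C\sup_t|x(t)-x'(t)| .\tag{3}$$

If $u=u'$, Gronwall's inequality bounds the last supremum by $C|x_0-x_0'|$.

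The algorithmic statements need a model of computation.

**Assumption 4.** *The functions $f$ and $r$ can be evaluated at rational points to accuracy $\delta$ in time polynomial in $1/\delta$ and the length of the argument. A $\delta$-net of rational points of $U$ can be listed in time polynomial in $1/\delta$.*

A *finite instance* lists the $n$ rational initial states and finitely many scenarios. Each scenario has a rational probability and a polygonal trajectory with rational data. We denote the bit length of the instance by $S$.

**Remark 1.** Suppose that $A\subset\mathbb R^q$ is bounded and $y$ is uniformly Lipschitz in $\alpha$. Partition $A$ into sets of diameter $\varepsilon/n$, and move the mass of each set to one of its points. This changes $\log J(u)$ by $O(\varepsilon)$ for every plan and uses $M=O((n/\varepsilon)^q)$ nodes. Thus, for fixed $q$, polynomially many scenarios suffice for relative accuracy.

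## III. CONSISTENT APPROXIMATION OF THE TEAM PROBLEM

In this section we introduce two relaxations of Problem B and show how to round their solutions. We then turn the rounding theorems into algorithms.

### A. Divided Effort and Problem R

A *mixed plan* $\mu=(\mu_1,\dots,\mu_n)$ gives each searcher a finitely supported probability measure on controls. Searcher $i$ is *pure* if $\mu_i$ is a point mass, and *mixed* otherwise. Define

$$Z_\mu=\sum_i\sum_u\mu_i(u)z_i(u),\qquad J(\mu)=\int_A e^{-Z_\mu(y(\cdot,\alpha))}\,dP(\alpha).$$

**Problem R.** Minimize $J(\mu)$ over mixed plans.

This problem is convex, and its value $J_R$ is at most $J^*$. For every prior,

$$|\log J(u)-\log J(\mu)|\le\|Z_u-Z_\mu\|_\infty ,\tag{4}$$

so it suffices to round in the uniform norm. We first show that profiles are close to low-dimensional spaces.

**Lemma 1.** *For every cube $Q$ and integer $N\ge1$ there is a linear map $L_N$ from $\mathbb R^N$ to functions on $\mathcal Y$ with the following property. To every initial state $x_0$ with position in $Q$ and every control $u$, one can assign a rational vector $e_N(x_0,u)\in\mathbb R^N$ such that*

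$$\|z(x_0,u)-L_Ne_N(x_0,u)\|_Q\le CN^{-2}.$$

*Proof:* All trajectories starting in $Q$ lie in a box of fixed size. Multiply $r(\cdot,y)$ by a smooth cutoff equal to one on this box, and expand in a real Fourier series on a larger box. On the original box this gives

$$r(x,y)=\sum_{j\ge1}a_j(x)g_j(y).$$

Here the trigonometric functions $a_j$ are listed by increasing frequency, so $|a_j|\le1$ and $|\nabla a_j|\le Cj$. The frequency grows like $j^{1/n_x}$, and repeated integration by parts yields

$$|g_j(y)|+|\nabla g_j(y)|\le Cj^{-7}(1+|y-c_Q|)^{-d-1}.$$

Fix $y\in\mathcal Y$ and $j$, and put $a(t)=a_j(x(t))$ and $g(t)=g_j(y(t))$. The Lipschitz constant of $a$ is at most $Cj$. The supremum and the Lipschitz constant of $g$ are at most $Cj^{-7}w_Q(y)$.

Let $k_j=\lfloor N/(2j^2)\rfloor$. If $k_j\ge1$, let $\bar a,\bar g$ be the step functions obtained by averaging $a,g$ over $k_j$ equal intervals. Then

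$$\Big|\int_0^1(a-\bar a)g\,dt\Big|=\Big|\int_0^1(a-\bar a)(g-\bar g)\,dt\Big|\le Cj^{-6}k_j^{-2}w_Q(y)\le Cj^{-2}N^{-2}w_Q(y).$$

If $k_j=0$, then $j^2>N/2$, and the whole term $\int ag\,dt$ satisfies the same final bound.

Let $e_N$ list the values of $\bar a$ for all $j$ with $k_j\geq1$. There are $\sum_jk_j\le N$ of them, and $\sum_j\int\bar ag\,dt$ is a fixed linear function of this list. Summing over $j$ proves the estimate. Rounding the entries to multiples of $N^{-2}$ preserves it. □

Next we purify all but a few searchers while preserving integer counts. Suppose that each pair $(i,u)$ with $\mu_i(u)>0$ carries a label. The *mass* of a label is the sum of $\mu_i(u)$ over its pairs. We call the labelling *$K$-integral* if:

- all masses are integers;
- the labels are divided into groups of at most $K$;
- each searcher uses labels from only one group.

The number of groups is unrestricted.

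**Lemma 2.** *Let all searchers start in $Q$, let $\mu$ have a $K$-integral labelling, and let $m\ge1$ be a power of two. There is a mixed plan $\mu'$, supported on the support of $\mu$ and with the same label masses, that has at most $Km$ mixed searchers and satisfies*

$$\|Z_{\mu'}-Z_\mu\|_Q\le CK/m .$$

*Proof:* We describe one step, with parameter $N$. Consider the polytope of mixed plans that are supported on the current support, have the current label masses, and have the current value of

$$\sum_{i,u}\mu_i(u)e_N(x_0^i,u)\in\mathbb R^N .\tag{5}$$

Replace the current plan by a vertex $\nu$ of this polytope. We claim that $\nu$ has at most $KN$ mixed searchers.

Form the bipartite multigraph on searchers and labels with one edge for each pair $(i,u)$ such that $0<\nu_i(u)<1$. The edge weights at each node have an integer sum, so no node has degree one.

The real functions on edges that sum to zero at every node form a vector space. As the graph is bipartite, its dimension is the sum of the cycle ranks of the components. If this dimension exceeded $N$, a nonzero function in the space would also leave (5) unchanged. We could then perturb $\nu$ in both directions within the polytope, which is impossible at a vertex. So the cycle ranks sum to at most $N$.

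Consider a component with at least one edge, and let it have $a$ searchers and cycle rank $\rho$. It has at least $2a$ edges and at most $K$ labels, so $\rho\ge 2a-(a+K)+1$. It has no node of degree one, so $\rho\ge1$. Therefore

$$a\le\rho+K-1\le K\rho .$$

Summing over components proves the claim.

Pure searchers are unchanged by a step. If at most $h$ searchers are mixed before the step, then Lemma 1 and the preservation of (5) show that $Z$ changes by at most $ChN^{-2}$ in $\|\cdot\|_Q$.

Let $N_0$ be the least power of two that is at least $\max\{n,m\}$, and perform steps with $N=N_0,N_0/2,\dots,m$. Before each step, $h\le2KN$. The total error is thus at most $\sum_N CK/N\le CK/m$. □

**Theorem 1.** *Under Assumptions 1–3 there is a constant $C_0$ such that, for every $n$ and every mixed plan $\mu$, some plan $u$ with $u_i\in\operatorname{supp}\mu_i$ satisfies*

$$\|Z_u-Z_\mu\|_\infty\le C_0 .$$

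*In particular, $J_R\le J^*\le e^{C_0}J_R$ for every prior.*

*Proof:* In each occupied cube, give every searcher its own label and group, and apply Lemma 2 with $K=m=1$. At most one searcher in the cube remains mixed. Assign it any control from its support. By (3), the total error for the cube is at most $C$ in $\|\cdot\|_Q$. Now apply (2) and (4). □

Note that the rounding does not use the prior.

### B. Integer Counts and Problem R$^\varepsilon$

The gap in Theorem 1 need not be small, since an odd number of searchers cannot be split evenly between two places. We now add integer constraints that account for all such effects up to $\varepsilon$.

Fix $\varepsilon\in(0,1/2]$ and let $k=\lceil\varepsilon^{-2}\rceil$. Given an initial state and a control, record the cell of a grid of mesh $1/k$ that contains the state at each time $j/k$, $j=1,\dots,k$. We call this record the *type* of the control from that initial state. There are at most $K=(Ck)^{n_xk}$ types, and two trajectories of the same type stay within $C/k$ of each other. These are the only properties of types that we use. They also hold if the record is taken from an approximate trajectory with error $O(1/k)$.

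Let $m$ be the least power of two with $m\ge K/\varepsilon$, and set

$$\eta=\frac{\varepsilon}{Km}.$$

Divide the searchers of each cube into at most $C\eta^{-n_x}$ *classes*, so that initial states in a class differ by at most $\eta$. In each class $c$, choose the initial state $x_0^c$ of one member as its representative. For all searchers in $c$, types are computed from $x_0^c$. We write $\mu_i(\tau)$ for the mass that $\mu_i$ gives to controls of type $\tau$.

**Problem R$^\varepsilon$.** Minimize $J(\mu)$ over mixed plans such that

$$\sum_{i\in c}\mu_i(\tau)\in\mathbb Z\quad\text{for every class }c\text{ and type }\tau .\tag{6}$$

Every plan satisfies (6), so this is a relaxation of Problem B. The number of constraints (6) for each occupied cube is at most $CK\eta^{-n_x}\le\exp(C\varepsilon^{-3})$, however many searchers start there.

**Theorem 2.** *Under Assumptions 1–3 there is a constant $C_1$ such that, for every $n$ and every mixed plan $\mu$ satisfying (6), some plan $u$ satisfies*

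$$\|Z_u-Z_\mu\|_\infty\le C_1\varepsilon .$$

*In particular, for every prior, the value of Problem R$^\varepsilon$ lies between $e^{-C_1\varepsilon}J^*$ and $J^*$.*

*Proof:* By (2) and (4), it suffices to round the searchers of one cube $Q$ with error $C\varepsilon$ in $\|\cdot\|_Q$. We do so in five steps.

*Step 1.* Label the pair $(i,u)$ by the class of $i$ and the type of $u$, and group the labels by class. By (6), this labelling is $K$-integral. Lemma 2 gives a mixed plan $\mu'$ with error at most $CK/m\le C\varepsilon$. Its set $I$ of mixed searchers has at most $Km$ elements.

The searchers outside $I$ keep their controls from now on. They contribute integers to the sums in (6). Hence the numbers

$$n_{c\tau}=\sum_{i\in I\cap c}\mu_i'(\tau)$$

are nonnegative integers, and $\sum_\tau n_{c\tau}=|I\cap c|$.

*Step 2.* Temporarily move each searcher in $I$ to the representative initial state of its class. By (3), the error is at most $C|I|\eta\le C\varepsilon$.

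*Step 3.* The searchers in $I\cap c$ are now interchangeable. For each type with $n_{c\tau}>0$, form the probability measure

$$\nu_{c\tau}=\frac1{n_{c\tau}}\sum_{i\in I\cap c}\mu_i'\big|_\tau ,$$

where the bar denotes restriction to controls of type $\tau$. Give $\nu_{c\tau}$ to exactly $n_{c\tau}$ members of $I\cap c$. Every member receives one measure, and the sum of the measures in each class is unchanged. This step therefore makes no error. Each searcher now mixes controls of a single type.

*Step 4.* Apply Lemma 2 to the searchers in $I$, with one label per searcher and groups of size one. In place of $m$, use a power of two $m'\in[1/\varepsilon,2/\varepsilon)$. The error is at most $C\varepsilon$, and at most $m'$ searchers remain mixed. Give each of them any control in its support. Since that support lies in one type, (3) bounds the additional error by $Cm'/k\le C\varepsilon$.

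*Step 5.* Return the searchers in $I$ to their true initial states, keeping their new controls. As in Step 2, the error is at most $C\varepsilon$. □

**Remark 2.** The bound $Km$ in Lemma 2 does not involve the number of groups. This is what allows $\eta$ to be chosen after $|I|$ has been bounded. A direct use of the Shapley–Folkman lemma would allow one mixed searcher for each constraint in (6), and the error bound in Step 2 would not tend to zero with $\eta$.

### C. Computation of Near-Optimal Plans

We first reduce to piecewise constant controls by the usual chattering argument.

**Lemma 3.** *Under Assumption 4, given an integer $\ell\ge1$, one can compute in time polynomial in $\ell$ a finite set $U_\ell\subset U$ and a multiple $T$ of $\ell$ with the following property. Every trajectory stays within $C/\ell$ of one with the same initial state whose control takes values in $U_\ell$ and is constant on each of $T$ equal steps.*

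*Proof:* Let $U_\ell$ be a $1/\ell$-net with $q$ points, and let $T=q\ell^2$. Given $u$, round its values to $U_\ell$. On each of the $\ell$ consecutive intervals of length $1/\ell$, allot whole steps to the points of $U_\ell$ so that the time spent at each point changes by at most $1/T$. Call the result $u'$.

Let $x$ be the trajectory of $u$. Freezing $x$ at the start of an interval shows that the integral of $f(x,u)-f(x,u')$ over that interval is $O(\ell^{-2}+q/T)=O(\ell^{-2})$. Its integral over any $[0,t]$ is therefore $O(1/\ell)$, and Gronwall's inequality completes the proof. □

We use the following result of Lenstra [19, Sec. 5]; see also [20]. A rational mixed-integer linear program with $D$ integer variables can be solved in time $\exp(D^{O(1)})$ times a fixed polynomial in its bit length.

**Theorem 3.** *Under Assumptions 1–4 there are deterministic algorithms that, for finite instances, do the following.*

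1. *Find a plan with $J(u)\le CJ^*$ in time $S^C$.*
2. *Given $\varepsilon\in(0,1/2]$, find a plan with $J(u)\le(1+\varepsilon)J^*$ in time $\exp\big(b^C\exp(C\varepsilon^{-3})\big)S^C$, where $b$ is the number of occupied cubes.*

*Proof:* We begin with the second statement. Let $\ell$ be the least multiple of $k$ with $\ell\ge n/\varepsilon$. By Lemma 3 and (3), restricting to the step controls of that lemma increases $\log J^*$ by at most $Cn/\ell\le C\varepsilon$.

*Networks.* Apply Euler's method with step $1/T$, computing each new state to accuracy $O(T^{-2})$ on a grid of mesh $T^{-2}$. The computed trajectory is within $C/T$ of the true one. For searcher $i$ in class $c$, run the method simultaneously from $x_0^i$ and $x_0^c$.

The possible pairs of computed states form the nodes of a layered network, whose arcs are indexed by $U_\ell$. It has size polynomial in $\ell$, and its paths correspond to step controls. Define types using the computed trajectory from $x_0^c$. Take one copy of the network for each type, and delete the nodes inconsistent with that type.

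A mixed strategy for searcher $i$ then gives a flow of total value one in these copies. Conversely, every such flow decomposes into at most as many paths as there are arcs. The sums in (6) are linear in the flows.

*Objective.* For each scenario, a Riemann sum of $r$ along the computed trajectory from $x_0^i$ approximates the profile within $C/\ell$ and is additive over arcs. Thus $Z_\mu$ at that scenario is within $C\varepsilon$ of a rational linear function of the flows, which we may take to have values in $[0,Cn]$.

On this interval, replace $e^{-z}$ by the maximum of the lines $\rho_j(1-z+j\varepsilon)$, $0\le j\le Cn/\varepsilon$. Here $\rho_j$ is a rational number within a factor $1\pm\varepsilon$ of $e^{-j\varepsilon}$, and we may assume that $\varepsilon$ is rational. These lines approximate tangents, so their maximum is within a factor $e^{C\varepsilon}$ of $e^{-z}$.

We obtain a mixed-integer linear program of length at most $K(S/\varepsilon)^C$, with at most $b\exp(C\varepsilon^{-3})$ integer variables. Solving it and decomposing the flows gives a mixed plan that satisfies (6) and $J(\mu)\le e^{C\varepsilon}J^*$.

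*Rounding.* The proof of Theorem 2 is constructive. The vectors $e_N$ are averages of trigonometric functions along trajectories, needed only to accuracy $O(N^{-2})$, so they can be computed in polynomial time. Each step of Lemma 2 finds a vertex of a rational polytope. It multiplies the common denominator of the weights by one subdeterminant of the constraint matrix, scaled to be integral, so bit lengths remain polynomial.

The rounded plan satisfies $J(u)\le e^{C\varepsilon}J^*$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the second statement.

For the first statement, take $\varepsilon=1/2$, omit classes and types, solve the resulting linear program, and round by Theorem 1. □

The case of bounded launch density follows by the shifting technique of Hochbaum and Maass [21].

**Corollary 1.** *Suppose that Assumptions 1–4 hold and that at most $b$ searchers start in each unit cube. For finite instances, a plan with $J(u)\le(1+\varepsilon)J^*$ can be found in time $g(b,\varepsilon)S^C$, where $g$ is at most doubly exponential in a polynomial of $b$ and $1/\varepsilon$.*

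*Proof:* By (2) and (3), $Z_u\le Cb$, so $J^*\ge e^{-Cb}$. Tile $\mathbb R^d$ with blocks of integer side $L$. For one of the $L$ diagonal integer shifts of the tiling, the scenarios that start within $\sqrt L$ of a block boundary have probability at most $CL^{-1/2}$. Discard these scenarios.

For each remaining scenario, ignore the searchers that start outside its block. By (3) and the decay of $w_Q$, they contribute at most $CbL^{-1/2}$ to $Z_u$. The modified objective is therefore uniformly within $CbL^{-1/2}$ of $J$.

It is a weighted sum of independent instances, each with at most $L^d$ occupied cubes. Choose $L$ so that the modification error is at most $\varepsilon e^{-Cb}$, and apply Theorem 3 to each instance. The result satisfies $J(u)\le(1+4\varepsilon)J^*$, and we rescale $\varepsilon$. □

## IV. DUAL BOUND AND HAMILTONIAN FOR PROBLEM B

In this section we show that single-searcher problems with a common running reward certify the optimal value of the team problem. To display the dependence on sensor strength, replace $r$ by $\kappa r$ in (1), with $\kappa>0$. We keep the profiles and the constant $C_0$ associated with $r$, and regard profiles as functions of $\alpha$.

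For a probability measure $\pi$ on $A$ with finite relative entropy $\mathrm{KL}(\pi|P)$, define

$$G(\pi)=-\mathrm{KL}(\pi|P)-\kappa\sum_{i=1}^n\sup_{u}\int_A z_i(u)\,d\pi .$$

Each supremum is a standard optimal control problem in dimension $n_x$, with running reward $\int_Ar(x,y(t,\alpha))\,d\pi(\alpha)$. When $\pi$ is the distribution of the target conditional on non-detection, the Hamiltonians of these problems add up to the Hamiltonian of [1], after a positive rescaling.

**Corollary 2.** *Under Assumptions 1–3, for every $n$, $P$ and $\kappa$,*

$$\sup_\pi G(\pi)\le\log J_R\le\log J^*\le\sup_\pi G(\pi)+\min\{C_0\kappa,\;C_0^2\kappa^2/2\}.$$

*In particular, $J^*/J_R=1+O(n^{-2})$ when $\kappa=1/n$.*

*Proof:* Jensen's inequality gives $\log J(\mu)\ge-\mathrm{KL}(\pi|P)-\kappa\int Z_\mu\,d\pi\ge G(\pi)$. This proves the first inequality, and the second is immediate.

For the last, fix $\delta>0$. By the Arzelà–Ascoli theorem and (3), each searcher has a finite set of controls whose profiles are uniformly $\delta$-dense among all of its profiles. Let $\mu$ minimize $J$ over mixed plans supported on these sets, and put

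$$d\pi=e^{-\kappa Z_\mu}\,dP/J(\mu).$$

By first-order optimality, every control in the support of $\mu_i$ maximizes $\int z_i(u)\,d\pi$ over the $i$th finite set. Consequently,

$$\log J(\mu)=-\mathrm{KL}(\pi|P)-\kappa\int Z_\mu\,d\pi\le G(\pi)+n\kappa\delta .$$

Let $u$ be the plan from Theorem 1, and set $\Delta=Z_u-Z_\mu$. Then $|\Delta|\le C_0$. Since each $u_i$ lies in the support of $\mu_i$, we also have $\int\Delta\,d\pi=0$. The uniform bound and Hoeffding's lemma give

$$\frac{J(u)}{J(\mu)}=\int e^{-\kappa\Delta}\,d\pi\le\exp\min\{C_0\kappa,\;C_0^2\kappa^2/2\}.$$

Let $\delta\to0$. □

## V. APPLICATION TO SEARCHERS WITH SIMPLE MOTION

In this section we show that the restrictions in Theorem 3 and Corollary 1 cannot both be removed. We take

$$\dot p=u,\quad |u|\le1,\qquad r(p,y)=R(|p-y|),\qquad p,y\in\mathbb R^2 .\tag{7}$$

Here $r$ satisfies Assumptions 2 and 4, and $R$ is nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$.

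We first describe the building block. A *station* is a point $c\in(10\mathbb Z)^2$ at which some searchers start. Fix the time windows $I_1=[0.7,0.8]$ and $I_2=[0.9,1]$. Let $\Lambda_j$ be the tent function on $I_j$, equal to one at its midpoint and zero at its ends. A *right visit* of depth $\theta\in[0,1/2]$ in window $j$ is the target motion

$$y(t)=c+(2-\theta\Lambda_j(t),\,0),\qquad t\in I_j .$$

A *left visit* is its mirror image about $c$. Outside its visits, a target will stay at distance at least two from every station, where it cannot be detected.

To detect a visit, a searcher from $c$ must move more than $1/2$ toward the corresponding side. It cannot do this on both sides within unit time. Moreover, the straight run $p(t)=c+(t,0)$ minimizes the distance to every right visit at every time, and likewise on the left. Searchers from other stations are out of range. Thus any plan can be replaced by one in which every searcher runs straight left or right, without decreasing $Z_u$ for any of these targets.

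A searcher running toward a visit contributes the *amount*

$$\int_{I_j}R(2-\theta\Lambda_j(t)-t)\,dt .$$

This is Lipschitz in $\theta$, zero at $\theta=0$ and positive at $\theta=1/2$. We can therefore fix a rational $a>0$ such that both $a$ and $2a$ are attainable amounts in both windows.

**Remark 3.** Take one station with an odd number $n$ of searchers and sensor strength $\kappa$. Let the target make a left or a right visit of amount $a$, with equal probabilities. Then $J_R=e^{-\kappa an/2}$ and $J^*=J_R\cosh(\kappa a/2)$. So the ratio in Theorem 1 need not tend to one as $n$ grows, and the order $n^{-2}$ in Corollary 2 is sharp.

We use the following consequence of a theorem of Berman and Karpinski [22]. There is $\beta>0$ for which it is NP-hard, given a 3-regular graph with edge set $E$ and an integer $t$, to distinguish two cases: some cut leaves at most $t$ edges uncut, or every cut leaves at least $t+\beta|E|$ edges uncut.

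**Theorem 4.** *For the model (7), there are constants $V$ and $\varepsilon_0>0$ such that approximating $J^*$ within a factor $1+\varepsilon_0$ is NP-hard on finite instances with target speed at most $V$.*

*Proof:* Let the graph have vertices $1,\dots,N$ and edges numbered $1,\dots,|E|$. We encode each edge by a chain of stations. The stations in the middle of a chain are large. This lets them transmit a binary choice reliably while contributing little to the objective.

*Layout.* In this paragraph, coordinates are in units of ten. Vertex $v$ has a station at $(3v,0)$ with one searcher. Assign the columns $3v$, $3v+1$, $3v+2$ to its three edges. For edge $e=\{v,w\}$, form a chain $s_0,\dots,s_L$ from the station of $v$ to that of $w$. The chain goes up its column at $v$ through the points with odd ordinate, along row $2(N+e)$ through all integer points, and down its column at $w$ through the points with odd ordinate. Different chains share only vertex stations. Consecutive stations are at distance at most three, and $2N\le L\le CN$.

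Let $h_j$ be the number of searchers at $s_j$, and let $H$ be the power of two in $[N,2N)$. Take $h_0=h_1=1$. Then double the size at each station until it reaches $H$, keep it constant, and finally halve it at each station so that $h_L=1$. For link $j$, which joins $s_{j-1}$ to $s_j$, put $H_j=\max\{h_{j-1},h_j\}$. Then $H_1=1$ and

$$\sum_{j=1}^L\frac1{H_j}\le3+\frac LH\le C .\tag{8}$$

The total number of searchers is $O(N^3)$.

*Scenarios.* Each link has two scenarios. Both visit $s_{j-1}$ in the first window with amount $aH_j/h_{j-1}$, and $s_j$ in the second with amount $aH_j/h_j$. These amounts are $a$ or $2a$. For $j\ge2$, the sides visited are right then left in one scenario, and left then right in the other. For $j=1$, they are right then right, and left then left.

Before its first visit the target waits. Between visits it moves out to the lines midway between stations and travels along them. The distance is bounded, so a fixed speed $V$ suffices. Give each of the two scenarios probability $e^{aH_j}/(H_j\Omega)$, where $\Omega$ normalizes the prior.

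*Optimal value.* Consider a plan of straight runs. Let $\xi_j$ be the fraction of searchers at $s_j$ that run right, and define the integers

$$\delta_1=\xi_0+\xi_1-1,\qquad\delta_j=H_j(\xi_{j-1}-\xi_j)\quad(j\ge2).$$

For the two scenarios of link $j$, $Z_u$ equals $aH_j\pm a\delta_j$. The chain therefore contributes

$$\sum_j\frac2{H_j}\cosh(a\delta_j)\ \ge\ \sum_j\frac2{H_j}+2(\cosh a-1)\sum_j\frac{|\delta_j|}{H_j}$$

to $\Omega J(u)$. The inequality uses the convexity of $\cosh$ and the integrality of $\delta_j$.

The directions chosen at the vertex stations define a cut. By telescoping,

$$\xi_0+\xi_L-1=\delta_1-\sum_{j\ge2}\frac{\delta_j}{H_j}.$$

Hence $\sum_j|\delta_j|/H_j\ge1$ if the edge is uncut. Conversely, let all inner stations of the chain copy the direction chosen at $s_L$. Then $\delta_j=0$ for $j\ge2$, while $|\delta_1|$ is one for an uncut edge and zero for a cut edge. It follows that

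$$\Omega J^*=W+2(\cosh a-1)\,t^*,$$

where $t^*$ is the least number of uncut edges and $W$ is the sum of $2/H_j$ over all links of all chains. By (8), $W\le C|E|$. The two cases of the graph problem thus give values of $J^*$ separated by a fixed factor greater than one.

*Rational data.* Approximate the probabilities within a factor $1\pm\varepsilon'$. Choose rational depths whose amounts are accurate to $\varepsilon'/n$, which can be done by a grid search. Both operations take polynomial time, and they change $\log J^*$ by $O(\varepsilon')$. A small fixed $\varepsilon'$ preserves the gap. □

The objective of a given piecewise constant plan can be evaluated to any fixed relative accuracy in polynomial time. Hence, unless P = NP, no polynomial-time algorithm finds such plans within every fixed factor $1+\varepsilon$ of the optimum for this model.

## VI. CONCLUSION

For smooth, decaying, additive detection rates, bounded target speed and a fixed horizon, the team search problem is within a constant factor of a convex problem, whatever the number of searchers and the prior. A bounded number of integer counts for each occupied cube makes the factor arbitrarily close to one. For finite priors, this yields approximation schemes when the launch area or the launch density is bounded, and Theorem 4 shows that one cannot dispense with both restrictions.

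The constants depend on the sensor, the vehicles and the target speed, and we have not optimized them. The approximation scheme is a complexity result rather than a practical solver. Whether its doubly exponential dependence on $1/\varepsilon$ can be reduced, and whether Theorem 4 holds for slow targets, remain open.
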